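# EFFICIENT RECURSIVE ESTIMATION OF ALL REGULAR LINEAR FUNCTIONALS FROM INCOMPLETE DATA WITH BOUNDED LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distribution is to be estimated from incomplete data whose mechanism is ignorable, unknown and unrecorded. We assume that the distribution has a positive, square-integrable density relative to an initial guess. We also assume that the normalized likelihood functions of the observations are bounded in mean square, and that their expectations under the true distribution are bounded below, by known constants. A single one-pass recursion is then asymptotically efficient for every square-integrable linear functional whose information bound is finite. No smoothness, entropy or dimension condition is needed, and no information operator is inverted. Two negative results are also proved. In general, no estimator which is a probability distribution has this property. Nor can the bound on the likelihoods be replaced by any moment condition, whatever estimator is used.

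AMS (MOS) Subject Classifications: 62G05, 62G20, 62L20, 62N02.

Key Words: Incomplete data, coarsening at random, recursive estimation, information bound, interval censoring, stochastic approximation.

## SIGNIFICANCE AND EXPLANATION

With complete data, the empirical distribution gives the best estimate of every mean and can be updated one observation at a time. This paper looks for a counterpart when each observation only locates the true value roughly, and the process which made it rough is unknown.

A counterpart exists, provided that the initial guess is not grossly wrong and that there is a limit to how informative one observation can be. It estimates every mean that can be estimated regularly at the usual rate, as accurately in large samples as if the process were known. It must be allowed to assign negative mass. Maximum likelihood, the EM algorithm and the usual recursive versions of EM therefore cannot, in general, do the same.

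## 1. INTRODUCTION

Titterington (1982) sought incomplete-data analogues of the recursions which produce maximum likelihood estimates from complete data. One of his procedures is efficient but inverts the information $I$ of an incomplete observation. The other uses the much simpler complete-data information $I_c$. It loses efficiency, and his $\sqrt n$ limit theorem for it requires $2I>I_c$. We study the same question when the complete-data distribution $F$ has no parametric form. Write $F\psi=\int\psi\,dF$.

**Example 1.1. Complete data.** The recursion $F_k=F_{k-1}+k^{-1}(\delta_{X_k}-F_{k-1})$ generates the empirical distribution. The estimate $F_n\psi$ is efficient for every $\psi$ with finite variance.

**Example 1.2. Mixing distributions.** Let $\ell_k(x)$ be the likelihood of the unobserved value $x$, given the $k$th observation. For a density $f$ relative to a measure $\mu$, Titterington's simpler procedure becomes

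$$f_k=f_{k-1}+k^{-1}f_{k-1}\Big\{\ell_k\Big/\int\ell_kf_{k-1}\,d\mu-1\Big\}.\tag{1}$$

This is the recursion of Smith and Makov (1978) and Newton (2002); see Martin and Tokdar (2009) for its convergence. The term in braces is the score.

For a finite-dimensional parameter, averaging the iterates restores efficiency (Polyak and Juditsky, 1992; Cappé and Moulines, 2009). The proofs need $I$ to be bounded below. In Example 1.2 it is typically compact and of infinite rank.

Some functionals then have an infinite information bound and no regular estimator (van der Vaart, 1991). A finite bound does not by itself guarantee a $\sqrt n$-consistent estimator (Ritov and Bickel, 1990). In particular, Robins and Ritov (1997) showed that a mechanism which is ignorable in the likelihood may be indispensable for estimation.

We shall show that, under conditions (C1)–(C3) of Section 2, one recursion attains all the finite bounds while ignoring the mechanism (Theorem 1). Theorem 3 shows that estimators which are probability distributions cannot always do this. Theorem 4 shows that the boundedness condition (C2) cannot be weakened to a moment condition.

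Earlier efficiency theorems mostly rely on smoothness. Geskus and Groeneboom (1999) treat maximum likelihood for univariate interval censoring by analysing an integral equation for the influence function. For multivariate interval censoring, Gao and Wellner (2013) obtain global rates and Groeneboom (2013) studies pointwise estimation. Berrett (2024) obtains efficiency for nonmonotone missing data under Hölder conditions. His setting includes complete cases and is not covered here.

The closest result that we know is that of Hirshberg and Wager (2021). They estimate a linear functional of a regression function in a Donsker class, with essentially only square integrability required of its representer. They solve a convex programme for each functional, and rely on residuals having mean zero given a recorded design. When the design is unrecorded, those linear equations are unavailable and we have only the nonlinear score equation in (1). The main task is to remove the bias caused by this nonlinearity, starting from a pilot estimate for which no rate of convergence is assumed.

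Several ingredients are borrowed. Averaging with a constant gain, and linearizing at a pilot estimate, come from Bach and Moulines (2013); see Dieuleveut and Bach (2016) for least squares in Hilbert space. Independent factors are used to reduce bias by Robins et al. (2008) and Newey and Robins (2018). Representing a quadratic term by independent branches is familiar from McKean (1975). The new step is to combine these in a tree of recursions whose errors contract in two norms at once (Theorem 2).

## 2. A RECURSIVE PROCEDURE

Let $X$ have distribution $F$ on a standard Borel space. Given $X=x$, the observation $Y$ has density $L(y,x)q(y)$ relative to a $\sigma$-finite measure. The function $L$ is known, but $q$ and the measure need not be. For censored data, $y$ is a set and $L(y,\cdot)$ is its indicator. This is coarsening at random (Heitjan and Rubin, 1991; Gill et al., 1997). We observe independent copies $Y_1,Y_2,\ldots$ of $Y$, whose law is $P$.

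Fix a probability measure $\mu$, the initial guess, and let $H=L^2(\mu)$. We use $\langle\cdot,\cdot\rangle$ for the inner product of $H$, and $\|\cdot\|$ for the norms of both $H$ and $L^2(P)$. The normalized likelihood is

$$\ell(y)=L(y,\cdot)\Big/\int L(y,x)\,\mu(dx),\qquad \ell_k=\ell(Y_k).$$

Our conditions are as follows, where $M$ and $c$ are known constants.

**(C1) Domination.** $F$ has a density $f\in H$, with $f>0$ almost everywhere.

**(C2) Boundedness.** $\|\ell(Y)\|\le M$ almost surely.

**(C3) Positivity.** $r(Y)=\langle\ell(Y),f\rangle\ge c>0$ almost surely.

For censored data, (C2) says that the observed set has $\mu$-measure at least $M^{-2}$. Condition (C3) holds if $f\ge c$.

Define $B:H\to L^2(P)$ by $Bh=\langle\ell,h\rangle/r$. Fubini's theorem gives

$$P(Bh)=\langle1,h\rangle,\qquad Bf=1.\tag{2}$$

If $a$ is bounded and $Fa=0$, the submodel with densities $(1+ta)f$ has score $B(af)$ at $t=0$. For $\psi\in H$, the supremum of the Cramér–Rao bounds for $F\psi$ is therefore

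$$\sigma^2(\psi)=\sup_a\ \langle\psi,af\rangle^2/\|B(af)\|^2,$$

with $0/0=0$. This is the information bound *with the mechanism known*. A regular estimator cannot have smaller asymptotic variance, and none exists if the bound is infinite (van der Vaart, 1998, Theorems 25.20 and 25.32). We call $\psi$ *regular* if $\sigma^2(\psi)<\infty$.

By (C1), the functions $af$ are dense in $1^\perp=\{h:\langle1,h\rangle=0\}$. For regular $\psi$, the Riesz theorem gives $b_0$ in the closure of $B(1^\perp)$ such that $\langle\psi,h\rangle=P(b_0Bh)$ on $1^\perp$. This is the efficient influence function, and it satisfies $Pb_0=0$ and $\|b_0\|^2=\sigma^2(\psi)$. Putting $b=b_0+F\psi$ and using (2), we obtain

$$\psi=B^*b,\qquad b\in\overline{BH}.\tag{3}$$

The procedure has four parts. Set $\delta=10^{-8}$ and $\gamma=\delta c^2/(4M^2)$.

**(i) The pilot.** Given $m$ observations, start from $h_0=0$ and compute

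$$h_k=(1-k^{-1})h_{k-1}+m^{1/4}k^{-1}\Big\{\frac{\ell_k}{\max(\langle\ell_k,h_{k-1}\rangle,c/2)}-1\Big\}.\tag{4}$$

Put $\bar f=h_m$ and $\phi(y)=\ell(y)/\max(\langle\ell(y),\bar f\rangle,c/2)$. Write $\phi_k=\phi(Y_k)$ and $(\Phi h)(y)=\langle\phi(y),h\rangle$. Note that $\gamma\|\phi(Y)\|^2\le\delta$.

**(ii) The basic recursion.** Given a gain $\rho$, a starting value $g_0\in H$ and a real function $N(y)$, called the offset, compute

$$g_k=g_{k-1}+\rho\big[\{1+N(Y_k)-\langle\phi_k,g_{k-1}\rangle\}\phi_k-1\big].\tag{5}$$

With $N=0$, the bracket is the score at $\bar f+g_{k-1}$, linearized about $\bar f$. The offset estimates what the linearization omits.

**(iii) The tree.** For a given pilot, a run of depth $d$ returns a pair $(\bar g_d,N_d)$. For $d=0$, take $N_0=0$. For $d\ge1$, first make two runs of depth $d-1$ on successive, disjoint stretches of data. Call their results $(\bar g',N')$ and $(\bar g'',N'')$, and put

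$$N_d=(\Phi\bar g')\,(\Phi\bar g''-N'').\tag{6}$$

In either case, apply (5) to the next $m_d=4^d$ observations, with $\rho=\gamma$, $g_0=0$ and $N=N_d$. Let $\bar g_d$ be the average of $g_0,\ldots,g_{m_d-1}$. The whole run uses $2\cdot4^d-2^d$ observations.

**(iv) The estimate.** Divide the data into consecutive epochs, the $j$th of length $4^j$, $j\ge1$. In epoch $j$, compute a pilot from the first $4^{j-1}$ observations and then make a run of depth $j-1$.

For $j\ge2$, also pass all the observations of epoch $j$, as they arrive, through a separate copy of (5) with gain $2^{-j}\gamma$. This copy uses the pilot $\bar f$, offset $N_{j-2}$ and starting value $\bar g_{j-2}$ produced in epoch $j-1$. Let $f_k$ be the sum of that pilot and the current iterate of this copy just before the $k$th observation of the whole sequence. In epoch 1, let $f_k=1$. The estimate is

$$\hat f_n=n^{-1}\sum_{k=1}^nf_k .$$

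By (6), $N_d$ is determined by the pilot and $2d$ elements of $H$. Thus the procedure reads the data once, stores $O(\log n)$ elements of $H$, and evaluates $O(\log n)$ inner products per observation. It involves neither $q$ nor $\psi$.

**Theorem 1.** *Under (C1)–(C3), for every regular $\psi\in H$,*

$$\langle\psi,\hat f_n\rangle-F\psi=n^{-1}\sum_{k=1}^nb_0(Y_k)+o_p(n^{-1/2}).$$

*In particular, $\sqrt n(\langle\psi,\hat f_n\rangle-F\psi)\to N(0,\sigma^2(\psi))$ in distribution.*

The proof is in Section 4.

Confidence intervals need no knowledge of $b_0$. Split $1,\ldots,n$ into a fixed number $J\ge2$ of equal consecutive parts, and average $\langle\psi,f_k\rangle$ over each. Applying Theorem 1 at the $J$ endpoints shows that these averages are asymptotically independent and Normal, with a common variance. Student's interval on $J-1$ degrees of freedom is therefore asymptotically valid when $\sigma^2(\psi)>0$.

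## 3. SOME EXAMPLES

**Example 3.1. Multivariate interval censoring with unrecorded visits.** Let $X\in[0,1]^p$, let $\mu$ be uniform, and suppose that $f\in H$ and $f\ge c$. An inspection reveals whether one coordinate of $X$ exceeds a chosen time. Inspections may be scheduled by any rule which uses earlier findings and a random element $W$ independent of $X$. Suppose that the times for each coordinate are at least $\varepsilon$ from each other and from 0 and 1. Only the final rectangle $Y$ containing $X$ is recorded.

Given $W$, the rule partitions the cube into rectangles, so the data are coarsened at random. Since $\|\ell(Y)\|^2=1/\mu(Y)\le\varepsilon^{-p}$, Theorem 1 applies in every dimension.

Suppose further that the vector $Z$ of first inspection times is determined by $W$, and has a density $\zeta$ bounded below on a rectangle $R$. For $w\in L^2(R)$, let

$$\psi(x)=\int_Rw(z)1\{x\le z\}\,dz,\qquad U=w(Z)1\{Z\in R,\ X\le Z\}/\zeta(Z).$$

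Then $U$ is a square-integrable function of $(W,Y)$ and $E(U\mid X)=\psi(X)$. Also $E\{a(X)\mid W,Y\}=B(af)(Y)$. Hence $\langle\psi,af\rangle=E\{U\,B(af)(Y)\}$, and $\sigma^2(\psi)\le EU^2$. All these integrals of the joint distribution function are estimated efficiently, although $f$, $w$ and $\zeta$ may be nowhere continuous.

**Example 3.2. Mixtures with infinitely many components.** Suppose that $L(y,x)\le ML(y,x')$ for all $y,x,x'$. Then $M^{-1}\le\ell\le M$, so (C2) and (C3) hold for every $F$ satisfying (C1). This covers location mixtures on a bounded interval with logistic, Laplace or Student errors. It also covers adaptive tests of bounded length whose response probabilities are known functions of $x$, bounded away from zero. The rules for choosing items and stopping may depend on earlier responses and need not be known.

## 4. A PROOF OF EFFICIENCY

The model need not be identifiable. Let $H_0=(\ker B)^\perp$, and let $f^*$ be the projection of $f$ on $H_0$. By separability, $\ell(Y)\in H_0$ almost surely. Thus $\langle\ell,f^*\rangle=r$ and, by (3), $\langle\psi,f^*\rangle=F\psi$ for regular $\psi$. Statements about functions of $y$ hold $P$-almost everywhere.

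The first lemma uses standard arguments for regularized stochastic approximation.

**Lemma 1.** *The pilots of successive epochs converge to $f^*$ in $H$, almost surely.*

*Proof:* Let $\chi'(t)=1/\max(t,c/2)$ and $V(h)=\langle1,h\rangle-P\chi(\langle\ell,h\rangle)$. Then $V$ is convex and continuous, and $\nabla V(f)=0$ by (2). Since $\chi$ is strictly concave on $[c/2,\infty)$ and $r\ge c$, the minimizers of $V$ form the set $f+\ker B$.

Let $h^\tau$ minimize $V(h)+\tau\|h\|^2/2$. Then $\|h^\tau\|\le\|f^*\|$, and $V(h^\tau)\to\min V$ as $\tau\to0$. Every weak limit point is therefore $f^*$, and the bound on the norms gives $h^\tau\to f^*$ in norm.

Recursion (4) is stochastic gradient descent for this criterion, with $\tau=m^{-1/4}$ and gains $(\tau k)^{-1}$. The term in braces has norm at most $G=1+2M/c$, and $\tau h_k$ is an average of such terms. The stochastic gradients thus have norm at most $2G$. By strong convexity, $a_k=E\|h_k-h^\tau\|^2$ satisfies

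$$a_k\le(1-2/k)a_{k-1}+4G^2/(\tau k)^2 .$$

Induction from $k=2$ gives $a_m\le4G^2/(\tau^2m)=4G^2m^{-1/2}$. This is summable over the epochs. ∎

For the time being, condition on a pilot for which $\theta=f^*-\bar f$ satisfies $\|\theta\|^2\le\gamma$. Then $\langle\ell,\bar f\rangle\ge c/2$. Put $u=\Phi\theta$ and $v=u/(1+u)$. Since $1+u=r/\langle\ell,\bar f\rangle$, we have

$$|u|\le\sqrt\delta,\quad |v|\le2\sqrt\delta,\quad \Phi=(1+u)B,\quad v=u-uv,\quad(1-u+uv)\phi=\ell/r.\tag{7}$$

The ideal offset is therefore $uv$. Write

$$\eta=N-uv,\qquad e_k=g_k-\theta,\qquad \xi_k=\ell_k/r(Y_k)-1,\qquad T_kh=\langle\phi_k,h\rangle\phi_k ,$$

and $T=ET_k=\Phi^*\Phi$. Recursion (5) becomes

$$e_k=e_{k-1}-\rho T_ke_{k-1}+\rho\{\xi_k+\eta(Y_k)\phi_k\}.$$

For a stretch of $t$ observations and $z\in H$, define a backward recursion by

$$p_t=0,\qquad p_{k-1}=p_k+\rho(z-T_kp_k).\tag{8}$$

Summing the increments of $\langle p_k,e_k\rangle$ gives the exact identity

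$$\sum_{k=1}^t\langle z,e_{k-1}\rangle=\rho^{-1}\langle p_0,e_0\rangle+\sum_{k=1}^t\langle p_k,\xi_k\rangle+\sum_{k=1}^t(\eta\,\Phi p_k)(Y_k).\tag{9}$$

The vector $p_k$ depends only on $Y_{k+1},\ldots,Y_t$. In particular, the $p_k$ are independent of $(e_0,\eta)$, which comes from earlier data. By (2),

$$\langle p_k,\xi_k\rangle=(Bp_k)(Y_k)-P(Bp_k).$$

These terms are martingale differences in reversed time. So, given $\eta$, are the terms $(\eta\Phi p_k)(Y_k)-P(\eta\Phi p_k)$.

Put $\lambda_d=1/(\gamma m_d)$, and define a Hilbert norm on $H$ by $|z|_d^2=\langle z,(T+\lambda_d)^{-1}z\rangle$. For $\beta\in L^2(P)$,

$$|\Phi^*\beta|_d\le\|\beta\|,\qquad |\phi(y)|_d^2\le\delta m_d.\tag{10}$$

**Lemma 2.** *If $\rho=\gamma$ and $t=m_d$ in (8), then*

$$\lambda_dE\|p_0\|^2+m_d^{-1}\sum_{k=1}^{m_d}E\|\Phi p_k\|^2\le12|z|_d^2.\tag{11}$$

*Proof:* Drop the suffix $d$, and put $x_k=E\|\Phi p_k\|^2$.

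First let $z=\Phi^*\beta$. Since $\gamma\|\phi_k\|^2\le1/2$,

$$\gamma^2\|z-T_kp_k\|^2\le\gamma\|\beta\|^2+\gamma\langle\phi_k,p_k\rangle^2 .$$

Expanding the square in (8), and using the independence of $p_k$ and $Y_k$, gives

$$E\|p_{k-1}\|^2-E\|p_k\|^2\le-\gamma x_k+2\gamma\|\beta\|\sqrt{x_k}+\gamma\|\beta\|^2\le-\tfrac12\gamma x_k+3\gamma\|\beta\|^2.$$

After summation, the left side of (11) is at most $6\|\beta\|^2$.

Next, for any $z$, we have $\|p_k\|\le\|z\|/\lambda$, because $h\mapsto h-\gamma T_kh$ is a contraction. Hence

$$\|p_{k-1}\|^2\le\|p_k\|^2-\gamma\langle\phi_k,p_k\rangle^2+3\gamma\|z\|^2/\lambda,$$

and the left side of (11) is at most $3\|z\|^2/\lambda$.

Finally, let $h=(T+\lambda)^{-1}z$. Then $z=\Phi^*(\Phi h)+\lambda h$ and $|z|^2=\|\Phi h\|^2+\lambda\|h\|^2$. Apply the two bounds to the two summands, using the linearity of (8). ∎

We measure a random function $U(y)$ in two ways:

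$$[U]_\infty^2=\operatorname*{ess\,sup}_yE\,U(y)^2,\qquad [U]_w^2=\sup_{\|\beta\|\le1}E\{P(\beta U)\}^2.$$

Both are seminorms, and $[U]_w\le[U]_\infty$. The second can be of order $n^{-1/2}$ even when the first is not small. If $\beta$ is random and independent of $U$, conditioning on $\beta$ gives

$$E\{P(\beta U)\}^2\le[U]_w^2\,E\|\beta\|^2.\tag{12}$$

It follows that, for independent $U$ and $U'$,

$$[UU']_w\le[U]_w[U']_\infty,\qquad[UU']_\infty\le[U]_\infty[U']_\infty.\tag{13}$$

These inequalities are the reason for using independent factors in (6).

**Theorem 2.** *Assume (C1)–(C3), and fix a pilot with $\|\theta\|^2\le\gamma$. Let $\eta_d=N_d-uv$ and $K=300$. For every $d\ge0$ and every $z\in H$,*

$$[\eta_d]_w^2\le1/m_d,\qquad[\eta_d]_\infty^2\le\delta,\tag{14}$$

$$E\langle z,\bar g_d-\theta\rangle^2\le K|z|_d^2/m_d.\tag{15}$$

*Proof:* We first show that (14) implies (15) at the same depth. Divide (9) by $m_d$, and put $A=(12|z|_d^2/m_d)^{1/2}$. Lemma 2 bounds the root mean squares of the resulting terms as follows.

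- The initial term is $-\lambda_d\langle p_0,\theta\rangle$. It contributes at most $A$, since $\|\theta\|^2\le\gamma$.
- The terms in $\xi_k$ are orthogonal. They contribute at most $2A$, since $\|Bp_k\|\le2\|\Phi p_k\|$.
- The centred terms $(\eta_d\Phi p_k)(Y_k)-P(\eta_d\Phi p_k)$ are orthogonal. They contribute at most $[\eta_d]_\infty A\le A$.
- The remaining term is $P(\eta_d\,m_d^{-1}\sum\Phi p_k)$. By (12), it contributes at most $\sqrt{12}\,[\eta_d]_w|z|_d\le A$.

The total is $5A$, which is (15).

We now prove (14) by induction. It holds for $d=0$, because $|\eta_0|=|uv|\le2\delta$. Suppose it holds at depth $d$, and put

$$\hat u_d=\Phi\bar g_d,\qquad\hat v_d=\hat u_d-N_d .$$

Apply (15) with $z=\Phi^*\beta$ and with $z=\phi(y)$. By (10),

$$[\hat u_d-u]_w\le(K/m_d)^{1/2},\qquad[\hat u_d-u]_\infty\le(K\delta)^{1/2}.$$

By (7), $\hat v_d-v=(\hat u_d-u)-\eta_d$. Hence

$$[\hat v_d-v]_w\le2(K/m_d)^{1/2},\qquad[\hat v_d-v]_\infty\le2(K\delta)^{1/2},\qquad[\hat v_d]_\infty\le4(K\delta)^{1/2}.$$

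With primes marking the two independent runs, (6) gives

$$\eta_{d+1}=(\hat u_d'-u)\hat v_d''+u(\hat v_d''-v).\tag{16}$$

Therefore, by (13),

$$[\eta_{d+1}]_w\le6K\sqrt\delta\,m_d^{-1/2}=12K\sqrt\delta\,m_{d+1}^{-1/2},\qquad[\eta_{d+1}]_\infty\le6K\delta.$$

Since $12K\sqrt\delta<1$, (14) holds at depth $d+1$. ∎

These bounds have the right order. For efficiency we must show that, in each fixed direction, the error in the offset is of smaller order. Let $I=B^*B$ and

$$\omega_d(y)=16\gamma\lambda_d\,\big\langle\ell(y),(I+\lambda_d)^{-1}\ell(y)\big\rangle/r(y)^2.$$

This function does not depend on the pilot, and $\omega_d\le4\delta$. Since $\ell(y)$ is orthogonal to $\ker I$, the spectral theorem shows that $\omega_d(y)$ decreases to zero as $d\to\infty$. Also $T\ge I/4$ and $\phi=(1+u)\ell/r$, so

$$|\phi(y)|_d^2\le m_d\,\omega_d(y).\tag{17}$$

**Lemma 3.** *Under the conditions of Theorem 2, there is a constant $C$, depending only on $M$ and $c$, such that, for $d\ge2$ and $b\in L^2(P)$,*

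$$E\|b\eta_d\|^2+m_dE\{P(b\eta_d)\}^2\le C\,P\{b^2(\|\theta\|^2+\omega_{d-2})\}.$$

*Proof:* Put $\kappa=\|\theta\|^2+\omega_{d-2}$, so that $u^2\le C\kappa$. By (15) and (17), $E\hat u_i^2\le C\kappa$ pointwise for $i\ge d-2$. The factors of $N_i=\hat u_{i-1}'\hat v_{i-1}''$ are independent, and $[\hat v_{i-1}]_\infty\le1$. Thus $EN_i^2\le C\kappa$ for $i\ge d-1$.

It follows that $E\eta_d^2\le C\kappa$, which bounds the first term, and that $E\hat v_{d-1}^2\le C\kappa$. For the second term, (16) and (12) give

$$E\{P(b\eta_d)\}^2\le Cm_d^{-1}\big(E\|b\hat v_{d-1}\|^2+\|bu\|^2\big).\qquad∎$$

*Proof of Theorem 1:* Let $\theta_j$ be the value of $\theta$ for the pilot computed in epoch $j-1$. By Lemma 1, there are constants $\varepsilon_j\to0$ such that, almost surely, the event $A_j=\{\|\theta_j\|\le\varepsilon_j\}$ occurs for all large $j$.

Consider epoch $j$, with $j$ large, and condition on a pilot in $A_j$. Write $m=4^j$, $d=j-2$ and $\rho=\gamma m^{-1/2}$, so that $m_d=m/16$. Apply (9) to the first $t\le m$ observations of the epoch, with

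$$z=\psi,\qquad e_0=\bar g_d-\theta,\qquad\eta=\eta_d .$$

Let $b$ be as in (3). All the $o(\cdot)$ terms below refer to $j\to\infty$, and are uniform in $t$ and in the pilot. Note that $u\to0$ uniformly.

*Step 1: the backward recursion finds the influence function.* Put $\Delta_k=\Phi p_k-b$. We claim that

$$\sum_{k=1}^tE\|\Delta_k\|^2=o(m).\tag{18}$$

We have $\psi=\Phi^*b'$, where $b'=b/(1+u)$ and $\|b'-b\|=o(1)$. Fix $h\in H$, and let $x_k=E\|\Phi(p_k-h)\|^2$. By (8),

$$p_{k-1}-h=(p_k-h)-\rho T_k(p_k-h)+\rho(\psi-T_kh).$$

The last bracket is bounded in norm and has mean $\Phi^*(b'-\Phi h)$. Expanding as in Lemma 2 gives

$$E\|p_{k-1}-h\|^2\le E\|p_k-h\|^2-\tfrac12\rho x_k+2\rho\|b'-\Phi h\|^2+C_h\rho^2,$$

where $C_h$ depends only on $h,\psi,M$ and $c$. Summation yields

$$m^{-1}\sum_{k=1}^tx_k\le2\|h\|^2/(\rho m)+4\|b'-\Phi h\|^2+2C_h\rho=4\|b-Bh\|^2+o(1).$$

Thus $m^{-1}\sum E\|\Delta_k\|^2\le10\|b-Bh\|^2+o(1)$. By (3), $\|b-Bh\|$ can be made arbitrarily small, which proves (18).

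*Step 2: the main term.* By (7) and (18), $\sum E\|Bp_k-b\|^2=o(m)$. Since $b_0=b-Pb$, orthogonality gives

$$E\Big[\sum_{k=1}^t\{\langle p_k,\xi_k\rangle-b_0(Y_k)\}\Big]^2=o(m).$$

*Step 3: the offset term.* Split the last sum in (9) into its centred part and $\sum P(\eta\Phi p_k)$. Their second moments are at most, respectively,

$$2mE\|b\eta\|^2+2[\eta]_\infty^2\sum E\|\Delta_k\|^2$$

and

$$2m^2E\{P(b\eta)\}^2+2m[\eta]_w^2\sum E\|\Delta_k\|^2 .$$

Both are $o(m)$, by (14), (18), Lemma 3 and dominated convergence.

*Step 4: the initial term.* Since $p_0$ is independent of $e_0$, (15) gives

$$E\langle p_0/\rho,e_0\rangle^2\le KE|p_0/\rho|_d^2/m_d .$$

By (8),

$$p_0/\rho=\Phi^*\sum_{k=1}^t(b'-\Phi p_k)+\sum_{k=1}^t(T-T_k)p_k.$$

In the norm $|\cdot|_d$, the first sum has second moment $o(m^2)$, by (10) and (18). The terms of the second sum are reversed martingale differences. By (17), its second moment is at most

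$$\sum_kE\,P\{(\Phi p_k)^2|\phi|_d^2\}\le2m_d\Big\{mP(b^2\omega_d)+4\delta\sum_kE\|\Delta_k\|^2\Big\}=o(m^2).$$

So the initial term in (9) also has second moment $o(m)$.

*Step 5: adding the epochs.* Let $R_{j,t}$ be the sum of $\langle\psi,f_k\rangle-F\psi-b_0(Y_k)$ over the first $t$ observations of epoch $j$. Steps 2–4 show that

$$\max_{t\le4^j}E(R_{j,t}^2\,1_{A_j})=o(4^j).$$

If observation $n$ lies in epoch $J$, then $n\ge4^{J-1}$. By Minkowski's inequality, the epochs beyond a fixed $j_0$ on which $A_j$ occurs contribute $o(2^J)=o(\sqrt n)$ in root mean square. The other epochs are almost surely finite in number, so their contribution is almost surely bounded. ∎

## 5. TWO NEGATIVE RESULTS

The function $\hat f_n$ can take negative values. We first show that this cannot be avoided, even with a known mechanism. Bickel and Ritov (2003) study a related conflict, between efficient plug-in estimation and optimal estimation of the whole curve. Here the obstacle is positivity alone.

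Consider current status data. Let $X\in[0,1]$, let $\mu$ be uniform, and observe $Y=(Z,1\{X\le Z\})$, where $Z$ is independent of $X$ and uniform on $[\frac14,\frac34]$. If $\frac12\le f\le\frac32$, then (C1)–(C3) hold with $M=2$ and $c=\frac12$. Every Lipschitz $\psi$ vanishing outside $[\frac14,\frac34]$ is regular, because it is the conditional mean given $X$ of the bounded variable $-\frac12\psi'(Z)1\{X\le Z\}$.

**Theorem 3.** *In this model, let $\tilde F_n$ be any estimators whose values are probability measures on $[0,1]$. There are a fixed density $\frac12\le f\le\frac32$ and a fixed Lipschitz $\psi$, vanishing outside $[\frac14,\frac34]$, such that*

$$\limsup_n\ \Pr\{|\tilde F_n\psi-F\psi|>n^{-1/3}(\log n)^{-2}\}\ge\tfrac14.$$

*Proof:* For $i\ge1$, let $D_i=[\frac34-2^{-i},\frac34-2^{-i-1})$, $L_i=4^i$ and $\nu_i=2^{L_i}$. The length of $D_i$ is $|D_i|=\frac12L_i^{-1/2}$. Divide $D_i$ into cells $J$ of length $1/\nu_i$, and let $w_J(x)=\sin(2\pi\nu_ix)1_J(x)$. With independent symmetric signs $s_J$ and $t_i$, put

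$$f=1+\tfrac12\sum_Js_Jw_J,\qquad\psi_i=\nu_i^{-1}\sum_{J\subset D_i}s_Jw_J,\qquad\psi=\sum_it_i\psi_i.$$

Then $\psi$ has Lipschitz constant $2\pi$, and $F\psi_i=|D_i|/(4\nu_i)$.

Fix $i$, write $L=L_i$ and $\nu=\nu_i$, and take $n=\lfloor\nu^3/L^3\rfloor$. For $z$ in any cell $J$, the value $F[0,z]$ depends only on $s_J$. The likelihood therefore factorizes, and the $s_J$ are independent given the data. Their posterior means are $\tanh(\Lambda_J/2)$, where $\Lambda_J$ is the log likelihood ratio of $s_J=1$ to $s_J=-1$.

For $z\in J\subset D_i$, we have $|F[0,z]-z|\le1/\nu$ and $F[0,z]\in[\frac18,\frac78]$. Given the signs, $\Lambda_J$ is thus a sum of $n$ independent terms, each of size $O(\nu^{-1})$, with mean and variance $O(\nu^{-3})$. Its own mean and variance are $O(L^{-3})$. For large $i$, Bernstein's inequality gives

$$\Pr(|\Lambda_J|>L^{-3/4})\le2\exp(-c_1L^{3/2}),$$

where $c_1>0$ is an absolute constant. There are at most $2^L$ cells in $D_i$. With probability tending to one, all their posterior means are therefore at most $L^{-3/4}=o(|D_i|)$ in absolute value.

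Condition on such data. Let $a_J=\tilde F_nw_J$, so that $\sum|a_J|\le1$. Couple the $s_J$, $J\subset D_i$, with mutually independent symmetric signs $s_J'$ so that $E|s_J-s_J'|\le L^{-3/4}$. Then

$$\Pr\Big(\sum s_J'a_J\le0\Big)\ge\tfrac12,\qquad E\Big|\sum(s_J-s_J')a_J\Big|\le L^{-3/4}.$$

Hence $\tilde F_n\psi_i\le|D_i|/(8\nu)$ with probability at least $\frac12-o(1)$. On that event, $|(\tilde F_n-F)\psi_i|\ge|D_i|/(8\nu)$.

The sign $t_i$ is independent of the data and of all the other signs. For at least one of its two values, $|(\tilde F_n-F)\psi|\ge|(\tilde F_n-F)\psi_i|$. So the error is at least $|D_i|/(8\nu)$ with probability at least $\frac14-o(1)$. This threshold has order $n^{-1/3}(\log n)^{-3/2}$. The reverse Fatou lemma, applied to the conditional probabilities given the signs, yields one fixed choice of signs with the stated property. ∎

Theorem 3 applies to nonparametric maximum likelihood, to posterior means, to EM with any stopping rule, and to (1) with any gains in $[0,1]$ and any averaging.

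We turn to (C2). The following construction embeds the example of Robins and Ritov (1997) in a sequence of increasingly rare events.

**Theorem 4.** *Let $\Gamma:[0,\infty)\to[0,\infty)$ be any nondecreasing function. There are a countable space, a measure $\mu$, a bounded $\psi$, and a family of pairs consisting of a distribution and a coarsening-at-random mechanism, such that every member satisfies*

$$\tfrac12\le f\le\tfrac32,\qquad E\,\Gamma(\|\ell(Y)\|^2)\le\Gamma(2)+1,\qquad\sigma^2(\psi)\le4,$$

*but no estimator of $F\psi$ is $\sqrt n$-consistent at every member.*

*Proof:* Let $X=(J,D)$, where $D=\pm1$ and $J$ is a stratum. The strata are grouped into levels $i\ge1$. Level $i$ has probability $2^{-i}$, shared equally among $64^i$ strata. Under $\mu$, $D$ is symmetric and independent of $J$. Let $f(J,D)=1+s_JD/2$, where $s_J=\pm1$.

Choose $0<q_i\le2^{-i}$ with $\sum q_i\Gamma(2^{7i+1})\le1$. Independently of $X$, select level $i$ with probability $q_i$; with the remaining probability, report nothing. If $J$ is not in the selected level, report that fact. Otherwise report $J$, and also report $D$ with probability $\pi_J\in\{\frac14,\frac34\}$. This is coarsening at random. The family is indexed by the $s_J$ and $\pi_J$.

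A report of a stratum in level $i$ has $\|\ell\|^2\le2^{7i+1}$, and all other reports have $\|\ell\|^2\le2$. This gives the moment bound.

On level $i$, let $\psi=\sqrt{q_i}\,D$. Let $U=D/(\sqrt{q_i}\,\pi_J)$ when $D$ is reported, and $U=0$ otherwise. Then $E(U\mid X)=\psi(X)$, so $\sigma^2(\psi)\le EU^2\le4$. Also

$$F\psi=\tfrac12\sum_i\sqrt{q_i}\,2^{-i}\,\bar s_i,$$

where $\bar s_i$ is the average of the $s_J$ in level $i$.

Now randomize the parameters. Take independent symmetric signs $t_i$. Given these, let the pairs $(\pi_J,s_J)$ be independent, with the two values of $\pi_J$ equally likely and, in level $i$,

$$E(s_J\mid\pi_J=\tfrac14)=t_i,\qquad E(s_J\mid\pi_J=\tfrac34)=-t_i/3.$$

Given $t_i$, we have $E\pi_J=\frac12$, $E\pi_Js_J=0$ and $Es_J=t_i/3$. The law of a single report from a stratum therefore does not depend on $t_i$, whereas $\bar s_i=t_i/3+o_p(1)$.

Take $n=\lceil8^i/q_i\rceil$. The probability that some stratum of level $i$ is reported twice is at most $(nq_i2^{-i})^2/64^i$, which tends to zero. Given the parameters of all other levels, the laws of the data under $t_i=1$ and $t_i=-1$ are thus $o(1)$ apart in total variation. The corresponding values of $F\psi$ concentrate at two points $\sqrt{q_i}\,2^{-i}/3$ apart.

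Any estimator consequently errs by at least

$$\sqrt{q_i}\,2^{-i}/12\ \ge\ 2^{i/2}/(12\sqrt n)$$

with probability at least $\frac12-o(1)$. The reverse Fatou lemma gives a fixed member at which the upper limit of these probabilities is at least $\frac12$. ∎

If the $\pi_J$ were known, the sample mean of $U$ would be $\sqrt n$-consistent. The failure in Theorem 4 is thus caused by ignorance of the mechanism. Under (C1)–(C3), that ignorance costs nothing to first order.

## 6. DISCUSSION

Under (C1)–(C3), the property of Example 1.1 survives incompleteness: one pass through the data gives a single estimate from which every regular linear functional can afterwards be read efficiently. The expansion in Theorem 1 is symmetric in the observations, so an ordering chosen independently of the data has no first-order effect on these functionals.

Condition (C2) excludes exactly observed continuous values and arbitrarily short censoring intervals. It also excludes Normal location mixtures with $\mu$ uniform on an interval. Theorem 4 shows that no general theorem can replace (C2) by a moment condition. It does not show that these particular models are intractable, since they have additional structure.

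The bounds in Theorem 2 hold at every depth and uniformly over mechanisms satisfying (C2) and (C3), given a sufficiently close pilot. The convergence in Theorem 1, however, is for each fixed distribution, mechanism and functional.

Finally, the procedure has been designed for the proof. The constant $\delta$ is very conservative, and we make no claim about performance in moderate samples. The operation counts refer to elements of $H$, which may be represented exactly as linear combinations of $1$ and past likelihoods. That representation grows with $n$, and the effect of replacing it by a grid has not been analysed here.
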